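# Nearly Optimal Non-adaptive Group Testing on Graphs for Every Defective Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon and Asodi (2005) estimated the number of non-adaptive tests needed to learn a hidden star or clique, and left the case of a general graph open. Kameli (2018) showed that a defective copy of a graph $H$ in a graph $G$ can be found by $O(k\Delta\ln m)$ such tests, where $H$ has $k$ edges and maximum degree $\Delta$, and $G$ contains $m$ copies of $H$. We replace this bound by one that is nearly optimal for every $H$. For a graph $H$ on $h$ vertices we define a combinatorial parameter $\gamma(H)$, and show that $O(\gamma(H)\ln h\ln n)$ tests suffice in every graph on $n$ vertices. Conversely, $\Omega(\gamma(H)\ln n/(\ln h)^{O(1)})$ tests are necessary in the complete graph when $n$ is large in terms of $H$. We also reduce the factor $k\Delta$ to $k+\Delta^2$, which is best possible up to a power of $\ln k$.

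## 1 Introduction

Group testing, which goes back to Dorfman [6], is the search for a few defective items by means of pooled tests. A search is *non-adaptive* if all pools are fixed before any outcome is known. Aigner [2] studied a version in which the items are the edges of a graph and the pools are induced subgraphs.

We consider the following form of the problem, due to Kameli [13]. Graphs $G$ and $H$ are given, and one unknown copy of $H$ in $G$, not necessarily induced, is defective. A test is a set of vertices, and it is positive when it contains both ends of a defective edge. We write $t(G,H)$ for the least number of non-adaptive tests that always identify the defective copy. In the usual application the vertices are chemicals, $G$ lists the pairs that might react, and the defective edges are the pairs that do.

Suppose that $H$ has $h$ vertices, $k$ edges and maximum degree $\Delta$, and that $G$ has $n$ vertices and $m$ copies of $H$. The main theorem of [13], proved by the Lovász Local Lemma, bounds $t(G,H)$ by a quantity of order $k\Delta\ln m$.

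Most other work concerns $G=K_n$. Alon et al. [4] showed that learning an arbitrary matching takes $\Theta(n^2)$ non-adaptive tests. Alon and Asodi [3] gave nearly matching bounds for stars and for cliques, and a lower bound for general graphs in terms of the independence number. They raised the problem of estimating $t(K_n,H)$ for every $H$. If only the number of edges is known, the answer for large $n$ lies between $\Omega(k^3\ln n/\ln k)$ and $O(k^3\ln n)$; see Abasi and Bshouty [1]. Far fewer tests suffice for a random hidden graph if a small error probability is allowed [14, 17]. For ordinary group testing on a set system, Gonen, Langberg and Sprintson [11] gave an upper bound that improves when the candidate sets are far apart.

In this paper we determine $t(K_n,H)$ up to a power of $\ln h$, for every $H$ and all sufficiently large $n$. This answers the question of Alon and Asodi in that range and to that accuracy. The upper bound holds for every $G$ and every $n$. The table gives some coefficients of $\ln n$ for $G=K_n$, ignoring powers of $\ln h$.

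| $H$ | bound of [13] | true order |
|---|---|---|
| $K_h$ minus a perfect matching | $h^4$ | $h^3$ |
| $\Delta$-regular, closest copies share $k-r$ edges | $h^2\Delta^2$ | $h^2\Delta/r$ |
| $\sqrt h$ disjoint equal stars | $h^{5/2}$ | $h^{3/2}$ |

## 2 Notation

The graph $H$ has at least one edge and no isolated vertex, and $\nu$ is its matching number. For a graph $F$, let $e(F)$ be its number of edges and $v(F)$ its number of **non-isolated** vertices. We write $d_F(x)$ for the degree of $x$, and $e_F(Y)$ for the number of edges inside $Y$. Vertices $x,x'$ are *twins* if they have the same neighbours outside $\{x,x'\}$. When sets $N(y)$ are given, $N(Y)=\bigcup_{y\in Y}N(y)$.

A *$p$-random* set contains each vertex independently with probability $p$. We use the Chernoff–Hoeffding bounds, Hall's theorem and the integral max-flow min-cut theorem freely. We also use the following case of Janson's inequality [12]. If a graph has at least $\sigma^2$ edges and maximum degree at most $\sigma$, and $p\sigma\ge1$, then a $p$-random set is independent with probability at most $e^{-p\sigma/6}$.

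## 3 Main result

Let $H_1,H_2$ be distinct copies of $H$, regarded as graphs on $U=V(H_1)\cup V(H_2)$. A *witness* for $(H_1,H_2)$ is a triple $(s,S,X)$, where $s\ge1$ is real and $S,X\subseteq U$ are disjoint, such that the graph $F=(H_2-S)\cup H_1[X]$ satisfies
$$|S|\le s,\qquad e(F)\le s^2,\qquad d_F(x)\le s\ \ (x\in X),\qquad r:=|E(F)\setminus E(H_2)|\ge1 .$$
Its *cost* is
$$\frac{s^2\,(s+v(F))}{r}.$$
The cost of the pair $\{H_1,H_2\}$ is the least cost of a witness for $(H_1,H_2)$ or $(H_2,H_1)$. We define $\gamma(H)$ to be the largest cost of a pair of distinct copies of $H$ in $K_{2h}$. Taking $s=h$, $S=\varnothing$ and $X$ an edge of $H_1$ not in $H_2$ shows that $\gamma(H)\le3h^3$.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that the following hold for every $H$.*

*(i) If $G$ has $n$ vertices and $m\ge2$ copies of $H$, then*
$$t(G,H)\le c_1\min\{\gamma(H)\ln h\,\ln n,\ (k+\Delta^2)\ln m\}.$$

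*(ii) If $n\ge n_0(H)$, then*
$$t(K_n,H)\ge c_2\,\frac{\gamma(H)\ln n}{(\ln h)^{101}}.$$

Since $k+\Delta^2\le2k\Delta$, part (i) is never of larger order than the bound of [13]. It rests on the following lemma. The case of a single edge with $S=\varnothing$ is essentially an estimate of Angluin and Chen [5] (see also [1, Lemma 1] and [13]), and the gain of a factor $r$ is analogous to that in [11].

**Lemma 1.** *Let $(s,S,X)$ be a witness and let $Q$ be $p$-random, where $1/(12s)\le p\le1/(6s)$. With probability at least $r/(432s^2)$, the set $Q$ avoids $S$ and contains exactly one edge of $F$, this edge not being in $H_2$. In that event $Q$ is positive for $H_1$ and negative for $H_2$.*

**Proof.** Condition on $Q$ containing a given edge of $E(F)\setminus E(H_2)$. The probability that $Q$ meets $S$ or contains another edge of $F$ is at most $sp+2sp+s^2p^2<2/3$. Summing over $r$ disjoint events gives $rp^2/3$. ∎

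Part (ii) says that no system of tests does much better than random sets. We prove it in the following form.

**Theorem 2.** *Let $c_0$ be a sufficiently large absolute constant, and put*
$$\lambda=\lceil c_0\ln h\rceil,\qquad \ell=\lfloor(\ln n)/\lambda\rfloor,\qquad T=\lceil t(K_n,H)/\ell\rceil .$$
*If $n\ge n_0(H)$, then $\gamma(H)\le\lambda^{100}T$.*

Until this is proved, $H$ is fixed, $n\to\infty$, and constants in asymptotic statements about $n$ may depend on $H$. Fix a successful system of exactly $t=T\ell$ tests in $K_n$. Since $2^t\ge\binom nh$, we have $T\ge h$. We may assume $T\le3h^3$. The number of sets of at most $\ell$ tests is then at most $(eT)^\ell\le n^{0.01}$.

We regard a vertex of $K_n$ both as the set of tests containing it and as the indicator vector of that set. An event is *rare* if its probability is at most $h^{-100}$. By the choice of $c_0$, this covers all probabilities of the form $e^{-\Omega(\lambda)}$ below.

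Put $\epsilon=h^{-3}$. A distribution on $V(K_n)$ with mean $q\in[0,1]^t$ is *$\beta$-stable* if
$$\Pr\big(|\langle f,x-q\rangle|>\epsilon t\big)\le2\beta\qquad\text{for every }f\in[-1,1]^t .$$
The next lemma is a weak regularity statement in the spirit of [9], proved by the perceptron argument [15].

**Lemma 2.** *If $0<\beta\le\epsilon/6$, then every distribution becomes $\beta$-stable after conditioning on some set of probability at least $\beta^{9/\epsilon^2}$.*

**Proof.** Let $\kappa=\epsilon/3$. We maintain $z\in\mathbb R^t$ and $R$ with $\|x-z\|^2\le R$ on the current support, starting from $z=0$ and $R=t$. If some event $\langle f,x-z\rangle>\kappa t$ has probability greater than $\beta$, condition on it and replace $z$ by $z+\kappa f$. This lowers $R$ by $\kappa^2t$, so there are at most $\kappa^{-2}$ steps.

At the end, $|\langle f,x-z\rangle|\le\kappa t$ with probability at least $1-2\beta$ for each $f$. As $\langle f,x\rangle$ ranges over an interval of length at most $t$, we also have $|\langle f,q-z\rangle|\le(\kappa+2\beta)t\le2\kappa t$. ∎

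Apply this to the uniform distribution with $\beta=n^{-\delta}$, where $\delta=\epsilon^2/90$. We obtain a set $\Omega$ of at least $n^{0.9}$ vertices whose uniform distribution is $n^{-\delta}$-stable. Let $p=(p_i)$ be its mean, and let $I_\alpha=\{i:p_i\le\alpha\}$. We use only boundedly many values of $\alpha$, all at least $1/h$. Choose vertices independently from $\Omega$ and apply stability to them one at a time. With probability $1-O(n^{-\delta})$,
$$\text{one, two or three given vertices lie together in at most }2\alpha t,\ 4\alpha^2t\text{ or }4\alpha^3t\text{ tests of }I_\alpha,\text{ respectively.}\tag{1}$$

The next lemma adapts the own-subset argument for cover-free families [7, 8, 10, 16].

**Lemma 3.** *Let $\phi(a)$, $a\in W$, be at most $2h$ independent random vertices, none taking any value with probability above $n^{-1/2}$. Let $\mathcal G$ be an event determined by them, with $\Pr(\mathcal G)\ge n^{-1/4}$. Then there are an outcome in $\mathcal G$ and sets $\mathcal K_a\ni\phi(a)$ such that*

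1. *replacing one $\phi(a)$ by any member of $\mathcal K_a$ preserves $\mathcal G$;*
2. *if at most $\ell$ tests have a member of $\mathcal K_a$ in common, then they have at least $2h$ members of $\mathcal K_a$ in common.*

**Proof.** Fix all values except $\phi(a)$, and start with the set of values of $\phi(a)$ for which $\mathcal G$ holds. While some set of tests violates 2, delete its common members. At most $2hn^{0.01}$ values are deleted. Hence the probability that some $\phi(a)$ is a deleted value is at most $4h^2n^{-0.49}<\Pr(\mathcal G)$. ∎

We use Lemma 3 to build an injection $\phi:U\to V(K_n)$ such that no test distinguishes $\phi(H_1)$ from $\phi(H_2)$. A test *contains* $a\in U$ if it contains $\phi(a)$. It is *settled* if it is positive for both copies.

The *base vertices* are placed first, and the *helpers* follow one at a time. Each helper has a previously placed *parent*. Following parents leads to a base vertex $a$, its *root*; a base vertex is its own root. A helper with root $a$ is placed at an unused member of $\mathcal K_a$. By property 2, **a helper can be put into any $\ell$ prescribed tests that contain its parent.**

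**Lemma 4.** *Any two vertices of $H$ of degree at least $\lambda^2\sqrt T$ are twins.*

**Proof.** Otherwise, interchanging two such vertices $x,x'$ gives a different copy. It suffices to settle all tests containing $x$ or $x'$. Let $s=\lceil\sqrt T\rceil$. Take disjoint sets $Y,Y'$ of $\lambda s+4s+2$ neighbours of $x$ and of $x'$ respectively, avoiding $\{x,x'\}$.

Place $x$, $x'$ and $\lambda s$ vertices of each set at random in $\Omega$. A test outside $I_{1/s}$ only rarely misses the placed part of $Y$ or of $Y'$. So, with probability at least $1/2$, at most $\ell$ such tests miss one of these parts and (1) holds. Each of $x,x'$ then lies in at most $(2s+1)\ell$ tests that miss one of the parts. Use the remaining vertices of $Y$ and $Y'$ as helpers of $x$ and $x'$. Every test containing $x$ or $x'$ now meets both $Y$ and $Y'$, and is settled. This is a contradiction. ∎

**Lemma 5.** $\nu h\le\lambda^5T$.

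**Proof.** Suppose not. Then $\nu>\lambda^5$ and $T<h^2/\lambda^5$. Among the numbers $h/16^j$, $1\le j\le16$, choose $\theta$ such that at most $h/16$ vertices have degree in $[\theta/16,\theta)$. Call a vertex *small* if its degree is less than $\theta$. Fix a maximum matching $M$.

The degrees of the small vertices sum to at most $\theta h/8$, and those of the small vertices of $M$ sum to at most $\nu h/8$. Hence at least $h/2$ vertices $x$ have at most $\theta/2$ small neighbours, of which at most $\nu/2$ lie on $M$. We compare $H$ with the copy in which one such $x$ is replaced by a new vertex $x'$.

Colour the vertices at random with $0,\dots,4$, and place them at random in $\Omega$. Given $x$, the base vertices will be $x$, $x'$, the small neighbours of $x$ and the vertices of colour 0. The other positions will be discarded. A test is *dangerous for $x$* if it contains $x$ and a small neighbour of $x$, but no edge of $H-x$ between base vertices.

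Let $F$ be the subgraph of $H$ induced by a given test. If $F$ has a matching of size $\lambda$, then except rarely it has two disjoint edges with all ends of colour 0, and the test is dangerous for no vertex. Otherwise $F$ has a vertex cover of size less than $2\lambda$. With probability at least $1-h^{-99}$, every vertex with $d_F\ge\lambda$ has two neighbours of colour 0 in $F$. The test can then be dangerous only for cover vertices and for neighbours of cover vertices with $d_F<\lambda$. In both cases it is dangerous for at most $3\lambda^2$ vertices in expectation. We may thus choose $x$ as above with at most $6\lambda^2t/h$ dangerous tests in expectation. By symmetry the same bound holds for $x'$.

Let $\alpha=\lambda^2/h$. By the Markov and Chernoff inequalities, we can fix the colouring so that:

- for $c=1,2$, at least $\nu/200$ edges of $M$ join non-base vertices of colour $c$;
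- each non-small neighbour of $x$ has at least $\theta/40$ neighbours of each colour, not counting $x$ and the small neighbours of $x$;
- with probability at least $1/2$, the bounds (1) hold, each of $x,x'$ has at most $60\lambda^2t/h$ dangerous tests, and all but at most $\ell$ tests outside $I_\alpha$ contain a colour-0 neighbour in $H-x$ of every non-small neighbour of $x$.

Apply Lemma 3. Split the tests dangerous for $x$ into at most $\nu/200$ blocks of size at most $\ell$. Put both ends of a colour-1 edge of $M$ into each block, as helpers of $x$.

Next take the tests containing $x$ that lie in $I_\alpha$ or are among the $\ell$ exceptions. They form at most $3h/\lambda^3\le\theta/(40\lambda)$ blocks. Assign the non-base vertices of colour 3 to these blocks so that every non-small neighbour of $x$ has a neighbour assigned to every block; a random assignment does this. Place them as helpers of $x$. Treat $x'$ in the same way with colours 2 and 4.

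Every test containing $x$ or $x'$ together with a neighbour of $x$ now contains an edge of $H-x$. So the two copies are not distinguished, a contradiction. ∎

The last lemma shares out the helpers.

**Lemma 6.** *Let $R$ be a graph, let $N(y)$ be a finite set for each vertex $y$, and let $\mu,w>0$. Suppose that $2\mu\, e_R(Y)\le w+|N(Y)|$ for all $Y\subseteq V(R)$. Then there is a set $P$, possibly empty, such that $R[P]$ has no isolated vertex and*
$$|N(P)|\le\mu\, e_R(P)\le w .$$
*Moreover, each edge not inside $P$ can be given an* owner, *an end $o\notin P$ with $N(o)\ne\varnothing$, so that the owners have pairwise disjoint subsets of their sets $N(o)$ of sizes $\lfloor\mu r_o/2\rfloor$. Here $r_o$ is the number of edges owned by $o$.*

**Proof.** Take a minimal $P$ maximizing $\mu e_R(P)-|N(P)|$. The maximum is non-negative, which together with the hypothesis gives the first assertion.

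Let $R'$ be a set of edges not inside $P$, and let $Y$ be the set of their ends outside $P$. Comparing $P$ with $P\cup Y$ gives $\mu|R'|\le|N(Y)|$. By the fractional form of Hall's theorem, each such edge can spread mass $\mu$ over the sets $N(o)$ of its ends outside $P$, with no element receiving more than 1. Give each edge to an end through which it sends at least $\mu/2$. Integrality of flows gives the disjoint subsets. ∎

We call the edges inside $P$ *pooled*.

**Proof of Theorem 2.** Put $\Theta=\lambda^{100}T$, and suppose that $\{H_1,H_2\}$ has cost greater than $\Theta$. Let $J=H_1\cap H_2$, let $D$ be the symmetric difference, and let $d(x)$ be the degree of $x$ in $H_1\cup H_2$. We find a placement in which every test containing an edge of $D$ is settled. This will be a contradiction.

**Step 1: the structure of the pair.** Let $C$ be a vertex cover of $H_1\cup H_2$ with $|C|\le4\nu$, and let $O=U\setminus C$. Call $x$ *heavy* if $d(x)>\lambda^{10}\nu$, and *light* otherwise. Call it *huge* if $d(x)>b$, where $b=\lambda^{15}\sqrt T$. By Lemma 5, $b\ge\lambda^{12}\nu$. Heavy vertices lie in $C$.

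An edge of $D$ is *light* if both its ends are light, and *heavy* otherwise. Let $V_0$ be the set of ends of light edges. Let $N(y)$ be the set of $J$-neighbours of $y$ in $O\setminus V_0$; it is empty for $y\in O$.

For $Y\subseteq C$, let $f(Y)=e_D(Y\cup O)$, and let $g(Y)$ be the number of vertices of $O$ adjacent to $Y$ in $H_1\cup H_2$. Suppose that $s\ge4\nu$ and $d(y)\le s$ on $Y$. If $f(Y)>0$, then $(s,C\setminus Y,Y\cup O)$ is a witness with $r\ge f(Y)/2$ for one of the two orders. Hence
$$\Theta f(Y)\le2s^2(2s+g(Y)).\tag2$$
Take $s=\lambda^{10}\nu$ and let $Y$ consist of all light vertices of $C$. By Lemma 5 there are at most $8\nu/\lambda^{65}$ light edges, so
$$|V_0|\le\nu/\lambda^{60}.\tag3$$

We always have $g(Y)\le|N(Y)|+|V_0|+f(Y)$. For $s\le b$, inequality (2) gives $f(Y)\le(2s+g(Y))/\lambda$, and therefore $g(Y)\le s+2|N(Y)|$. With $Y=\{x\}$ and $s=d(x)$, the same estimates give $|N(x)|\ge d(x)/2$ for every heavy $x$ that is not huge.

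Let $x$ be huge, and suppose that $d_{H_2}(x)\le b/2$. Let $X$ consist of $x$ and $\lceil b/4\rceil$ vertices of $O$ adjacent to $x$ in $H_1$ only. Then $(b,C\setminus\{x\},X)$ is a witness of cost at most $12b^2<\Theta$, which is impossible. So $x$ has degree greater than $b/2$ in $H_2$, and likewise in $H_1$. By Lemma 4, the huge vertices have degree $\Delta$ and are pairwise twins in each copy. In particular they have the same neighbours in $O$.

It follows that every heavy $x$ has at least $d(x)/4$ neighbours in $O\setminus V_0$ in each copy. Treating the huge vertices separately, we also get $g(Y)\le2s+2|N(Y)|$ when $s>b$. Thus (2) yields
$$\Theta\, e_D(Y)\le8s^2(s+|N(Y)|)\qquad\text{if }Y\subseteq U,\ s\ge4\nu\text{ and }d(y)\le s\text{ on }Y.\tag4$$

If there are huge vertices, let $a$ be their number and let $Z$ be their common set of $D$-neighbours in $O$. By (2) with $s=2\Delta$, we have $\Theta a|Z|\le48\Delta^3$. Call the pair *wide* if $|Z|\ge\Delta/\lambda^3$; then $aT\le\Delta^2/\lambda^{96}$. Otherwise call it *narrow*; then the common set $N^*=N(x)$ of the huge vertices has at least $\Delta/2$ elements.

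**Step 2: colours and exceptional tests.** Colour $U$ at random with $\lambda$ colours, one of which is called 0. Whenever we need vertices for a new purpose, we take a fresh non-zero colour and use only vertices of that colour. This keeps the different roles disjoint, and only $O(\ln h)$ colours are needed.

Except rarely, a given set of size at least $\lambda^2$ has at least a $1/(2\lambda)$ fraction of its elements in a given colour. We make $O(h^2)$ requirements of this and similar kinds. Each concerns objects defined without reference to the colouring, and each fails only rarely. Fix a colouring that meets all of them.

Every vertex not declared a helper is a base vertex. Heavy vertices, vertices of $V_0$ and vertices of colour 0 are never helpers.

We shall list several properties, each of which fails only rarely for a given test when the base vertices are placed at random. A test for which one of them fails is *exceptional*, and $E$ is the set of exceptional tests. We shall arrange that
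$$|E|\le\eta t\le\ell,\qquad\text{where }\eta=h^{-50}.$$
The first property, for $j=1,2$, is the following.

> **(E1)** If $x$ is heavy and $p_id(x)\ge\lambda^2$, then test $i$ contains an $H_j$-neighbour of $x$ of colour 0 in $O\setminus V_0$.

**Step 3: light edges in sparse tests.** Put $\alpha_0=\lambda^5/\nu$ and $\mu_0=\lambda^{40}T/\nu^2$, so that $\mu_0\ge\lambda^{35}$. By (4) with $s=\lambda^{10}\nu$, Lemma 6 applies to the light edges with $\mu=\mu_0$ and $w=\nu/\lambda^{28}$. Call the resulting set $P_0$.

In a fresh colour, each owner $o$ gets at least $\mu_0r_o/\lambda^2$ helpers from $N(o)$, with parent $o$. Such a helper is a $J$-neighbour of $o$, so it settles any $\ell$ prescribed tests containing $o$. If the ends of each light edge obey (1), these helpers settle all tests of $I_{\alpha_0}\cup E$ containing an owned light edge. The edges inside $P_0$, and the tests with $p_i>\alpha_0$, are left for Step 5.

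**Step 4: heavy edges.** Suppose first that the pair is wide. For each huge $x$ and each $j$, take $\lceil2\lambda^2T/\Delta\rceil+1$ helpers of $x$, in a fresh colour, among its $H_j$-neighbours in $O\setminus V_0$. Fewer than $\Delta/\lambda^2$ are needed in all, so there are enough. By (E1) and (1), they suffice to settle every test containing a huge vertex.

Now consider an arbitrary pair. Divide the heavy edges with no huge end into *classes*. For $s$ a power of 2, the class with parameter $s$ consists of those edges whose larger end degree lies in $(s/2,s]$. If the pair is narrow, the edges with a huge end form one more class, the *huge class*, with parameter $s=2\Delta$. In every class, the end $x$ of larger degree satisfies $d(x)\ge s/2$ and $|N(x)|\ge s/4$.

Fix a class and put $\mu=\lambda^{40}T/s^2$. Replace $N(u)$ by $\varnothing$ for $u\in P_0$, which lowers any $|N(Y)|$ by at most $\nu$. By (4), Lemma 6 applies with $w=s/\lambda^{50}$.

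Take the pooled edges and the edges of owners with $\mu r_o<\lambda^3$, and give each of them instead to its end of larger degree. A vertex $x$ receiving $r'>0$ edges in this way takes $\lceil\mu r'\rceil+\lambda^3$ elements of $N(x)$. These sets have total size at most $s/\lambda^5$, so they can be chosen disjoint from one another. Using two fresh colours, every owner $o$ gets at least $\mu r_o/\lambda^2$ helpers from $N(o)$, with parent $o$. No owner lies in $P_0$.

A helper may itself be an end of a heavy edge, so the order of placement matters. We place the base vertices first, then all helpers not belonging to a class, and finally the helpers of the classes. For a given class and owner, list the owned edges as $e_1,e_2,\dots$, in reverse order of the times at which their placement is completed. We claim that we can arrange the following for every $r$:
$$\text{at least }1+\mu r/\lambda^4\text{ helpers of this owner and class are placed after both ends of }e_r.\tag5$$

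In a class other than the huge one, $s<2b$, so $\mu\ge\lambda^9$. Allot $\lfloor\mu/\lambda^2\rfloor$ helpers of each owner to each of its edges. Draw an arrow from each allotted helper to the end of its edge in $O$, if there is one. Over all these classes, every vertex has at most one outgoing arrow, so the directed cycles are disjoint. Turn one helper on each cycle into a base vertex and delete its arrow. Each edge loses at most one helper, and the arrows are now acyclic. Placing every helper after the head of its arrow gives (5).

In the huge class, the edges of a non-huge owner lie inside $C$, so they are completed before any class helper is placed. Since $\mu r_o\ge\lambda^3$ for such an owner, (5) holds for it.

For the huge owners we choose the helpers afresh. The sets first assigned to them by Lemma 6 were disjoint subsets of $N^*$, so $\sum\mu r_o\le3\Delta$ over these owners. Take the at least $\Delta/(4\lambda)$ elements of $N^*$ of a fresh colour. They have no outgoing arrows, so at most $|Z|<\Delta/\lambda^3$ of them can be reached from $Z$ along arrows. From the others, give each huge owner $\lceil\mu r_o/\lambda^4\rceil+1$ helpers. Among the class helpers, place first those that lie in $Z$ or are reachable from $Z$, then these new helpers, and then the rest, always respecting the arrows. This proves (5).

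Let $\alpha=\lambda^3/s$. By (E1), a non-exceptional test outside $I_\alpha$ containing an edge of the class is settled. For each owner, keep a queue that initially holds the exceptional tests containing the owner. When one of its edges is completed, add the tests of $I_\alpha$ containing that edge. Each of its helpers removes and settles $\ell$ tests from the queue, or all of them if there are fewer. By (5), the queue ends empty provided that, for every $r$,
$$\text{at most }\lambda^{36}tr/s^2\text{ tests of }I_\alpha\text{ contain one of }e_1,\dots,e_r.\tag6$$
To see this, apply (5) to the edges completed after the last time the queue was empty.

**Step 5: the placement.** It remains to obtain (6) and to finish the light edges. If there is a light edge, then $\nu\ge\lambda^{60}$ by (3). There are two cases.

**Case 1: there is no light edge, or fewer than $\nu/4$ vertices are heavy.**

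Place all base vertices independently and uniformly in $\Omega$. If there is no light edge, only the last two paragraphs of this case are needed.

A maximum matching of $H_1$ has at least $\nu/2$ edges avoiding $V_0$ and the heavy vertices. These edges lie in $J$. At least $\nu/(4\lambda^2)$ of them have both ends in a fresh colour; call these *spare edges*. A spare edge settles any $\ell$ tests containing a given light edge, if we make both its ends helpers of an end of that edge. By (1), at most $\mu_0e_D(P_0)\le\nu/\lambda^{28}$ spare edges settle the tests of $I_{\alpha_0}\cup E$ containing an edge inside $P_0$.

For the tests with $p_i>\alpha_0$, fix $j\in\{1,2\}$ and a power $s$ of 2 with $1\le s<\nu/\lambda^5$. Consider the tests with $1/(2s)<p_i\le1/s$ that contain a light edge not in $H_j$. We must make the non-exceptional ones positive for $H_j$. Put $\sigma=\lambda^3s$ and $S_0=\{x:d_{H_j}(x)\ge\sigma\}$. All heavy vertices lie in $S_0$.

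Suppose that $|S_0|\ge\sigma$ or $e(H_j-S_0)\ge\sigma^2$. Then a $1/(2s\lambda)$-random set contains an edge of $H_j$ with probability $1-e^{-\Omega(\lambda^2)}$. In the first situation, expose the set in two rounds, finding first a vertex of $S_0$ and then a neighbour. In the second, use Janson's inequality. By Markov's inequality, we may require of the colouring that the following property fails only rarely, and nothing more is needed for this $j$ and $s$.

> **(E2)** Each test with $1/(2s)<p_i\le1/s$ contains an edge of $H_j$ with both ends of colour 0.

Suppose now that $|S_0|<\sigma$ and $e(H_j-S_0)<\sigma^2$. The edges with an end in $S_0$ are handled by the next property.

> **(E3)** For $x\in S_0$, each test with $1/(2s)<p_i\le1/s$ contains an $H_j$-neighbour of $x$ of colour 0.

Let $R$ be the graph formed by the edges of $D$ that avoid $S_0$ and are not in $H_j$. Then $e(R)<\sigma$. Otherwise the set $X$ of ends of $\sigma$ of these edges gives a witness $(3\sigma,S_0,X)$ of cost at most $45\sigma h\le\nu h<\Theta$.

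Consider star forests in which each centre $c$ lies in $C'=C\setminus(S_0\cup V(R))$ and has its leaves in $N(c)$. Let $z\ge0$ be the largest integer for which some such forest has at least $\sigma z$ leaves, with at most $z$ in each star. Apply max-flow min-cut with capacity $z+1$ at each centre. We get $S_1\subseteq C'$ with
$$|S_1|<\sigma,\qquad |N(C'\setminus S_1)|<\sigma(z+1).$$
Note that every $H_j$-edge from a light vertex to $O\setminus V_0$ lies in $J$. For $Y\subseteq V(R)$ with $e_R(Y)>0$, the triple $(4\sigma,(S_0\cup S_1\cup V(R))\setminus Y,Y)$ is a witness. The non-isolated vertices of its graph $F$ lie in $C\cup V_0\cup N(C'\setminus S_1)\cup N(Y)$. Hence
$$\Theta\, e_R(Y)\le16\sigma^2(6\nu+\sigma z+|N(Y)|).$$
So Lemma 6 applies to $R$ with $\mu=\lambda^{40}T/s^2$ and $w=(\nu+\sigma z)/\lambda^{50}$. The owned edges are handled in a fresh colour as in Step 3.

Let $r\le w/\mu$ be the number of pooled edges. If $\sigma z\le\nu$, we handle them with at most $2\nu/\lambda^{50}$ spare edges. There are enough spare edges for all $j$ and $s$.

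If $\sigma z>\nu$, we use the star forest. Keep its centres of colour 0 and their leaves of a fresh colour. Let $z_c\le z$ be the number of leaves kept at $c$, and let $M=\sum z_c$. By Chernoff's inequality we may require of the colouring that $M\ge\sigma z/(2\lambda^2)=\lambda sz/2$. Then the following property fails only rarely.

> **(E4)** For each test with $1/(2s)<p_i\le1/s$, the sum $M_i$ of $z_c$ over the kept centres in the test is at least $M/(4s)$.

Let each non-exceptional test under consideration that contains a pooled edge send weight $z_c/M_i$ to each kept centre $c$ in it. By the bound for three vertices in (1), the centre $c$ receives at most
$$\frac{4rt}{s^3}\cdot\frac{4sz_c}{M}\le z_c\ell .$$
By integrality of flows, we can assign each of these tests to one centre in it, with at most $z_c\ell$ tests assigned to $c$. The leaves at $c$, as helpers of $c$, settle them.

Let $\mathcal G$ be the event that the base vertices are distinct, obey (1), and give $|E|\le\eta t$. By Markov's inequality, $\Pr(\mathcal G)\ge1/2$. Apply Lemma 3 and place the helpers as described.

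To check (6), let $xy$ be an edge of a class, with $x$ heavy. Then $x$ is a base vertex, and the root of $y$ is not $x$. Indeed, a helper with a heavy root is a $J$-neighbour of that root, unless the pair is wide and the root is huge, and then no class edge meets the root. By property 1 of Lemma 3, the positions of $x$ and $y$ obey the bound for two vertices in (1). This gives (6) and finishes Case 1.

**Case 2: there is a light edge, and at least $\nu/4$ vertices are heavy.**

Vertices of colour 0 outside $P_0$ will again be uniform in $\Omega$. Thus the following property fails only rarely.

> **(E5)** Each test with $p_i>\alpha_0$ contains a heavy vertex of colour 0.

Together with (E1), it settles all non-exceptional tests outside $I_{\alpha_0}$. The difficulty lies with the edges inside $P_0$. Their tests may have to be settled by heavy vertices, and this must not spoil (6). We attach to each $u\in P_0$ a *family* of base vertices, drawn from a distribution biased towards the tests containing $u$. No further helpers are introduced, so no helper has its root in $P_0$.

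*Choosing the families.* Let $y$ be heavy and let $c$ be a base vertex. Define $\psi(y,c)$ as the sum of $1/r$ over all classes and all edges $e_r$ owned by $y$ whose other end has root $c$. As in Case 1, $\psi(y,y)=0$. Also $\sum_c\psi(y,c)\le\lambda^2$.

Take a fresh colour. Let $A$ be the set of heavy vertices of this colour. For $y\in A$, let $A_y^j$ be the set of $H_j$-neighbours of $y$ of this colour in $O\setminus V_0$. Then $|A|\ge\nu/(8\lambda)$ and $|A_y^j|\ge d(y)/(8\lambda)$. For $u\in P_0$, let $d_u\ge1$ be its degree in $D[P_0]$, and put
$$\mu_u=\mu_0d_u,\qquad \omega_u=\frac1{\lambda^3}\Big(\frac{d_u}{e_D(P_0)}+\frac1{|A|}\sum_{y\in A}\psi(y,u)\Big).$$
Then $\sum_u\omega_u\le2/\lambda$ and $\omega_u\nu\ge\lambda^{25}\mu_u$.

We construct disjoint families $W_u$. Each consists of $u$, a set $A_u\subseteq A$, and some vertices of the sets $A_y^j$. For all $y\in A_u$ and $j=1,2$ they satisfy
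$$|A_u|\ge\frac{\omega_u\nu}{\lambda^2},\qquad |A_y^j\cap W_u|\ge\frac{\omega_ud(y)}{\lambda^2},\qquad \sum_{c\in W_u}\psi(y,c)\le5\lambda^3\omega_u .\tag7$$
Treat the vertices $u$ in turn, assuming that at least half of $A$ and of each $A_y^j$ is unused. Pick each unused vertex of these sets with probability $\omega_u$. With probability at least $1-h^{-90}$, the number picked from each set is between $\omega_u/4$ and $2\omega_u$ times its original size.

At least $|A|/4$ unused vertices $y\in A$ have $\psi(y,u)\le4\lambda^3\omega_u$. Each of them, with probability at least $\omega_u/2$, is picked and has total $\psi$-weight at most $2\lambda^2\omega_u$ on the picked vertices. So some outcome obeys the size bounds and has at least $\omega_u|A|/10$ such vertices $y$. Let these form $A_u$, and put $u$ and the picked vertices of $O$ into $W_u$ as well. This gives (7). In all, at most a $4/\lambda$ fraction of each set is used, so the construction can continue.

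*Choosing the distributions.* Order $P_0$. For each $u$ in turn we fix its position $\phi(u)$ and a distribution $\rho_u$ with mean $q^u$. Consider the all-ones vector and the vectors $\phi(u')$ and $q^{u'}$ for earlier $u'$. Let $\Omega_u$ be the set of $x\in\Omega$ such that $|\langle f,x-p\rangle|\le\epsilon t$ whenever $f$ is the restriction of one of these vectors to one of our sets $I_\alpha$. By stability, $|\Omega_u|\ge|\Omega|/2$.

Choose an unused $\phi(u)\in\Omega_u$ such that:

- any set of at most $\ell$ tests containing $\phi(u)$ has at least $n^{0.8}$ members of $\Omega_u$ in common;
- any set of at most $\eta t$ tests containing $\phi(u)$ has at least $n^{-\delta/(20h)}|\Omega|$ members of $\Omega$ in common.

The first condition excludes at most $n^{0.81}$ vertices. The second excludes $o(|\Omega|)$ vertices, since there are at most $(e/\eta)^{\eta t}\le n^{\delta/(40h)}$ sets of at most $\eta t$ tests.

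Let $B_u$ be the set of tests of $I_{\alpha_0}$ containing $u$ and an earlier $D$-neighbour of $u$ in $P_0$. By the definition of $\Omega_u$, we have $|B_u|\le4\alpha_0^2td_u\le\mu_u\ell$. Choose a uniformly random $L\subseteq B_u$ of size $\min(\ell,|B_u|)$, and then a uniformly random $x\in\Omega_u$ lying in all tests of $L$. Apply Lemma 2 with $\beta=1/t$ to the distribution of $x$, and call the result $\rho_u$. The conditioning event has probability $e^{-o(t)}$, so no vertex has $\rho_u$-probability above $n^{-1/2}$.

We claim that the set $B'=\{i\in B_u:q_i^u<1/(2\mu_u)\}$ has size $o(t)$. Suppose that $|B'|\ge\kappa t$ for a fixed $\kappa>0$. Before the conditioning, $|L\cap B'|\ge0.9|B'|/\mu_u$ with probability $1-e^{-\Omega(t)}$. After it, this still holds with probability $1-o(1)$. Hence $\sum_{i\in B'}q_i^u\ge0.8|B'|/\mu_u$, a contradiction. We declare the tests of $B'$ exceptional.

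*Placing the vertices.* Draw the vertices of $W_u\setminus\{u\}$ from $\rho_u$, and the base vertices outside all families uniformly from $\Omega$, all independently. By (7), the following properties fail only rarely.

> **(E6)** If $q_i^u\ge1/(2\mu_u)$, then test $i$ contains a vertex of $A_u$.
>
> **(E7)** If $y\in A_u$ and $q_i^u\omega_ud(y)\ge\lambda^3$, then test $i$ contains a vertex of $A_y^j\cap W_u$.

Since $\omega_u\nu\ge\lambda^{25}\mu_u$, these properties settle every non-exceptional test of $B_u$.

With probability $1-o(1)$, the following bounds hold for all our values of $\alpha$.

(a) Each base vertex lies in at most $2\alpha t$ tests of $I_\alpha$.

(b) Two base vertices not in a common family share at most $4\alpha^2t$ tests of $I_\alpha$.

(c) Two vertices of $W_u$ share at most $3\lambda\alpha^2t/\omega_u$ tests $i\in I_\alpha$ with $q_i^u\le\lambda\alpha/\omega_u$.

Bound (a) follows from stability and the definition of $\Omega_u$. Bound (c) follows from (a) and the stability of $\rho_u$, as one of the two vertices is drawn from $\rho_u$. In the same way we get (b) when one vertex is uniform in $\Omega$. For the remaining pairs, let $c'\in W_{u'}$ and $c\in W_u$, with $u'$ earlier than $u$. If $c'=u'$, use $\phi(c)\in\Omega_u$. Otherwise, the stability of $\rho_{u'}$ and then the definition of $\Omega_u$ give
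$$\sum_{i\in I_\alpha}\phi(c')_i\phi(c)_i\le\sum_{i\in I_\alpha}q^{u'}_i\phi(c)_i+\epsilon t\le\sum_{i\in I_\alpha}q_i^{u'}p_i+2\epsilon t\le4\alpha^2t .$$

We must still settle the exceptional tests containing a vertex of $P_0$. For each $u\in P_0$, reserve one edge of $H_1$ and one edge of $H_2$. By (3), we can take these from maximum matchings so that they are all disjoint, avoid $V_0$, and have their ends in a fresh colour. Their ends are base vertices, uniform in $\Omega$, and they do not influence $E$.

Expose the reserved vertices last. With probability at least $1/2$, the other base vertices are distinct, satisfy (a)–(c), and give $|E|\le\eta t$. Condition on such an outcome. By the choice of $\phi(u)$, with probability at least $n^{-4|P_0|\delta/(20h)}\ge n^{-\delta/2}$, the four vertices reserved for each $u$ lie in every exceptional test containing $u$. On the other hand, the reserved vertices violate (a), (b) or distinctness with probability only $O(n^{-\delta})$. So the event $\mathcal G$ that all these requirements hold has probability at least $n^{-\delta}\ge n^{-1/4}$.

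Apply Lemma 3 to the base vertices outside $P_0$, and place the helpers. Bounds (a) and (b) supply the instances of (1) used in Steps 3 and 4. All tests containing a light edge are now settled.

It remains to check (6). Fix a class and an owner, and let $\alpha=\lambda^3/s$. Each owned edge has a heavy end, and its two ends have different roots. By property 1 of Lemma 3, it obeys whichever of (b) and (c) applies to these roots. Call it *internal* if the roots lie in a common family $W_u$.

The owner of an internal edge and its end of larger degree both lie in $C\setminus P_0$, and hence in $A_u$. By (E7), every non-exceptional test containing this edge with $q_i^u>\lambda\alpha/\omega_u$ is already settled. We therefore leave the tests with $q_i^u>\lambda\alpha/\omega_u$ out when this edge is added to the queue, and need not count them in (6); the exceptional ones are in the queue from the start.

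Each internal edge among $e_1,\dots,e_r$ contributes at least $1/r$ to the last sum in (7). So there are at most $5\lambda^3\omega_ur$ such edges. The number of tests to be counted in (6) is therefore at most
$$4\alpha^2tr+5\lambda^3\omega_ur\cdot\frac{3\lambda\alpha^2t}{\omega_u}\le\frac{\lambda^{11}tr}{s^2}.$$
This finishes Case 2.

In both cases the distinct copies $\phi(H_1)$ and $\phi(H_2)$ give the same outcome in every test. This contradiction proves Theorem 2. ∎

We can now prove the main theorem.

**Proof of Theorem 1.** Since $T\ge2$, we have $t(K_n,H)\ge T\ell/2$. Part (ii) therefore follows from Theorem 2.

For (i), write $\gamma=\gamma(H)$. For each pair of copies in $G$, fix a cheapest witness; it has $s\le2h$. Put $w=\lceil s\rceil+v(F)$. The event in Lemma 1 is determined by $S$ and the edge sets of $H_2-S$ and $H_1[X]$. After deleting isolated vertices, each of these two graphs is a copy of an induced subgraph of $H$ on at most $w$ vertices. So at most $(nh+1)^{3w}\le n^{9w}$ different events arise for a given $w$.

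For a suitable power $p$ of 2 in $[1/(24h),1/6]$, such an event has probability at least
$$\frac r{432s^2}\ge\frac{w}{864\gamma}.$$
For each of these $O(\ln h)$ values of $p$, take $\lceil8640\gamma\ln n\rceil$ independent $p$-random tests. The probability that some event occurs in none of the tests is at most $\sum_{w\ge2}n^{9w}n^{-10w}\le1/n$. This proves the first bound.

For the second bound, take $S=\varnothing$ and $s=\max\{\Delta+1,\sqrt{k+1}\}$, and let $X$ be an edge of $H_1$ not in $H_2$. This is a witness for every pair. Take $\lceil1296s^2\ln m\rceil$ independent $1/(6s)$-random tests. By Lemma 1, some pair remains undistinguished with probability at most $m^2m^{-3}=1/m$. ∎

The proof also gives a randomized construction. The tests are independent random sets, and with probability at least $1-1/n$, or $1-1/m$ for the second bound, they work for all defective copies at once.

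We finish by evaluating $\gamma(H)$ for some families. Here the implied constants are absolute.

**Corollary 1.**

*(a) Let $H$ be regular, and let $r_H$ be the minimum of $|E(H_1)\setminus E(H_2)|$ over distinct copies of $H$. Then $\gamma(H)$ has order $hk/r_H$.*

*(b) If $H$ consists of $a$ disjoint stars with $d$ leaves each, then $\gamma(H)$ has order $d^3+\min\{a^3,a^2d^2\}$.*

*(c) For all $k\ge\Delta\ge2$, the bound $(k+\Delta^2)\ln m$ in Theorem 1 is attained by some $G$ and $H$, up to a factor $O((\ln k)^{101})$.*

**Proof.** (a) Since $\Delta\le\sqrt{2k}$, the triple $(3\sqrt k,\varnothing,U)$ is a witness of cost $O(hk/r_H)$. Conversely, every witness has $k\le s\Delta+s^2$, so $s\ge\sqrt k/2$. The set $S$ and the non-isolated vertices of $F$ together cover the edges of $H_2$, so $s+v(F)\ge h/2$. For a closest pair, $r\le r_H$.

(b) Let $X$ be an edge of $H_1$ not in $H_2$. Taking $S=\varnothing$ gives cost $O((ad+d^2)ad)$. Taking for $S$ the centres of $H_2$ outside $X$ gives cost $O((a+d)^3)$. Together these give the upper bound.

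For the lower bound, replace one leaf by a new vertex. Every witness has $r=1$ and has the centre of that star in $X$, so $s\ge d/2$. Moreover, either $s\ge a/2$, or at least $a/2$ stars avoid $S$. In the latter case both $s^2$ and $v(F)$ are at least $ad/2$.

(c) Let $H$ be the disjoint union of $K_{1,\Delta}$ and $k-\Delta$ single edges, and replace one leaf of the star by a new vertex. Every witness has $r=1$, $s\ge\Delta/2$, $s^2\ge k-s$ and $v(F)\ge k-s$. Hence $\gamma(H)=\Omega((k+\Delta^2)k)$. In $G=K_n$ we have $\ln m\le3k\ln n$, so Theorem 1(ii) applies. ∎

## 4 Concluding remarks

For every $H$, the parameter $\gamma(H)$ gives the coefficient of $\ln n$ in the worst host graph, up to a power of $\ln h$. The edge count and the maximum degree are not enough for this. For example, $K_h$ and $K_h$ minus a perfect matching have almost the same $k$ and $\Delta$, but their parameters have orders $h^2$ and $h^3$.

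We have not optimized the exponent 101. The lower bound needs $\ln n$ to be large compared with $h$. Some restriction on $n$ is unavoidable, since $t(K_n,H)\le\binom n2$. Our argument does not determine $t(K_n,H)$ for general $H$ when $n$ is polynomial in $h$.
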